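# An Algorithmic Sauer–Shelah Lemma and Universal Features in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

By the Sauer–Shelah lemma, a class of binary patterns of length $t$ and VC dimension $r$ has at most $\Phi=\sum_{i\le r}\binom ti$ members, so each member has a name of about $\log\Phi$ bits. We show that names of $\log\Phi+O(\log\log\Phi)$ bits can be computed and inverted in time polynomial in $t$, for every $r$. The algorithms need only a shared seed and an oracle that says whether a partial pattern extends to a member of the class. They rest on a polynomial-time sampler that outputs every member with probability at least $(1-\eta)/\Phi$. The sampler runs a random walk on the one-inclusion graph, and its analysis does not require the walk to mix.

We apply the lemma to the universal representations of Hu, Jayant, Li, Okoroafor, and Shetty (2026), whose optimal-length construction uses tables and samples exponential in the dual VC dimension $d^*$. Given consistency oracles for a class and its dual, we obtain deterministic polynomial-time encoders and decoders of length $(d^*+1)\log(1/\varepsilon)$ plus lower-order terms. They are learned from a PAC-size sample, and in polynomial time when the class is listed explicitly. Lower bounds show that the Sauer–Shelah bound cannot be replaced by the true class size, and that the dual oracle cannot be dropped if pseudorandom generators exist.

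**Keywords:** Sauer–Shelah lemma, universal representations, one-inclusion graph, oracle efficiency

## 1 Introduction

A counting argument can show that an object has a short description while giving no way to produce or expand that description. The Sauer–Shelah lemma is often used like this, as in the following settings.

- *Features for downstream tasks.* An input is summarized by the values of $t$ selected tasks. Bounded dual VC dimension makes most value vectors impossible, so a few bits identify the one that occurs.
- *Labels of a data set.* Two parties hold the same $t$ points, and one of them knows a labeling from a VC class. Sending the labeling should take far fewer than $t$ bits.
- *Solutions of a constraint system.* It may be easy to decide whether a partial assignment extends to a solution, yet hard to count solutions. If there are few solutions, we would still like to store one compactly.

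Each setting involves a class $\mathcal C\subseteq\{0,1\}^t$ of VC dimension at most $r$. The lemma (Sauer, 1972; Shelah, 1972) gives
$$|\mathcal C|\le\Phi_r(t):=\sum_{i=0}^{r}\binom ti\le(et/r)^r\qquad(1\le r\le t).$$
Naming a pattern by its position in a list of $\mathcal C$ can take time exponential in the length of the name. Can equally short names be computed in time polynomial in $t$?

The question is central to the first setting. Let $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d$ and dual VC dimension $d^*$, and let $D$ be a distribution on $\mathcal X$. Hu et al. (2026) call a pair of deterministic maps a *universal representation* with error $\varepsilon$ if
$$\sup_{f\in\mathcal F}\ \Pr_{X\sim D}\bigl[\mathsf{Dec}(\mathsf{Enc}(X),f)\ne f(X)\bigr]\le\varepsilon .$$
Its length is the number of bits in $\mathsf{Enc}(X)$.

**Proposition 1.1 (Hu et al., 2026).** *For every $D$ and $0<\varepsilon\le1/4$, there is a universal representation with error $\varepsilon$ and length*
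$$d^*\log(1/\varepsilon)+d^*\log\log(1/\varepsilon)+O(d^*).$$
*Some classes and distributions require $d^*\log(1/\varepsilon)-O(d^*)$ bits.*

Their encoder stores the index of a realized pattern, and their decoder looks up a majority label for that pattern. Both tables can have $(1/\varepsilon)^{\Theta(d^*)}$ entries, and their sample bound for learning the tables is of the same form. They ask whether polynomially many samples suffice, and they leave computational efficiency open.

For naming patterns efficiently, the best general bound we know of comes from boosting. A *consistency oracle* for $\mathcal C$ answers whether a labeling of some coordinates extends to a member of $\mathcal C$.

**Proposition 1.2 (consequence of Freund, 1995).** *With a consistency oracle, members of $\mathcal C$ can be encoded and decoded in randomized polynomial time using $O(r\log^2t)$ bits.*

Indeed, each pattern is a majority vote of $O(\log t)$ others, each specified by $O(r)$ labeled coordinates. This exceeds the counting bound by a logarithmic factor, and it saves nothing once $r\ge t/\log^2t$.

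### 1.1 Our Contributions

Our main result attains the exact Sauer–Shelah bound in polynomial time, up to an additive term logarithmic in the length of the name.

**Theorem 1.3 (Algorithmic Sauer–Shelah lemma).** *Let $1\le r\le t$, $0<\delta<1$, and $b=\lfloor\log\Phi_r(t)\rfloor$. There are deterministic algorithms $\mathsf{Pack}$ and $\mathsf{Unpack}$ that share a random seed, use a consistency oracle, and run in time $\mathrm{poly}(t,\log(1/\delta))$, with the following guarantee. The output of $\mathsf{Pack}$ has a fixed length of at most*
$$b+2\log b+\log\bigl(2b+\ln(1/\delta)\bigr)+7$$
*bits. For every $\mathcal C\subseteq\{0,1\}^t$ of VC dimension at most $r$, with probability at least $1-\delta$ over the seed,*
$$\mathsf{Unpack}(\mathsf{Pack}(h))=h\qquad\text{for all }h\in\mathcal C\text{ simultaneously.}$$

The polynomial does not depend on $r$. A Hamming ball of radius $r$ requires $b$ bits even with unlimited computation. We derive the theorem from a sampling result.

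**Theorem 1.4 (Sampling every pattern).** *Given $0<\eta<1$ and a consistency oracle for a nonempty $\mathcal C\subseteq\{0,1\}^t$, Algorithm 1 makes $O(t^4/\eta^2)$ queries and outputs a member of $\mathcal C$. If $\mathcal C$ has VC dimension at most $r\ge1$, every $h\in\mathcal C$ is output with probability at least*
$$\frac{1-\eta}{\Phi_r(t)}.$$
*The algorithm does not need to know $r$.*

In particular, any *maximum* class, meaning one with $|\mathcal C|=\Phi_r(t)$, can be sampled within total variation distance $\eta$ of uniform.

To explain the proof, consider adding coordinates in random order and giving each a random consistent label. This can fail badly. If $\mathcal C$ consists of the zero vector and the $t$ unit vectors, the zero vector appears with probability $2^{-t}$, because both labels remain available at every step.

We insert a short random walk between additions. Each move flips one label if the result is realizable. The moves are bijections, so we can follow a target pattern backward through the process. An entropy argument shows that the walk soon gives nearly equal probability to adjacent patterns, even when it is far from mixed. That is enough for the known bound on the *average* degree of a one-inclusion graph to apply from *every* starting pattern. The backward step at length $k$ then succeeds with probability at least about $\Phi_r(k-1)/\Phi_r(k)$, and these ratios telescope.

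Our application uses consistency oracles for $\mathcal F$ and its dual, defined in Section 2.1.

**Theorem 1.5 (Efficient universal representations).** *Let $1\le d,d^*<\infty$, $0<\varepsilon\le1/4$, and $0<\delta<1$. From*
$$n=O\!\left(\frac{d\log(1/\varepsilon)+\log(1/\delta)}{\varepsilon}\right)$$
*samples of an unknown $D$, Algorithm 3 learns, with probability at least $1-\delta$, a deterministic universal representation with error $\varepsilon$ and length*
$$(d^*+1)\log\frac1\varepsilon+O\!\left(d^*+\log\log\frac1{\varepsilon\delta}\right).$$
*The encoder and decoder have description size and running time $\mathrm{poly}(d,d^*,1/\varepsilon,\log(1/\delta))$. The training time is such a polynomial multiplied by $\min\{|\mathcal F|,(en/d)^d\}$.*

At fixed confidence, the ratio of this length to the lower bound in Proposition 1.1 tends to one as $d^*$ and $1/\varepsilon$ grow.

The theorem also answers Question 5.5 of Hu et al., which asks for length $O(d^*\log(1/\varepsilon))$ from polynomially many samples. Our length has this order unless $\log(1/\delta)\ge(1/\varepsilon)^{Cd^*}$ for a large constant $C$. In that range, their own learner already uses only $O(\log(1/\delta)/\varepsilon)$ samples.

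#### 1.1.1 Additional Results

**The right benchmark for efficient names.** There are classes with only $2^{O(s)}$ members for which every decoder making at most $2^{s/5}-1$ queries needs names of $\Omega(s\log(t/s))$ bits (Theorem 6.1). Thus $\log\Phi_r(t)$ cannot be replaced by $O(\log|\mathcal C|)$ in Theorem 1.3.

**The computational assumptions.** Without the dual oracle, Theorem 1.5 fails under standard cryptographic assumptions (Proposition 6.2). For classes available only through the oracles, exponential dependence of the training time on $d$ is unavoidable (Proposition 6.3).

### 1.2 Related work

**Universal representations.** Hu et al. (2026) build on the one-way communication bounds of Kremer et al. (1999) and Molinaro et al. (2015). We use their model. Our learner combines a sample-based cover with multiplicative weights, two standard tools that also appear in their paper, and with the learner of Aden-Ali et al. (2024).

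**Efficient compression.** Goldberg and Sipser (1991) study polynomial-time compression of languages. Trevisan et al. (2005) compress self-reducible witness sets almost optimally when those sets can be sampled uniformly. Hashing gives short names without a sampler, but with slow decoding (Bauwens and Zimand, 2019). Omitting forced bits along a random order is the idea behind the satisfiability coding lemma of Paturi et al. (1999), which helps for isolated solutions. Our walk makes an arbitrary pattern behave like one of at most average degree.

**One-inclusion graphs and oracles.** Haussler et al. (1994) bound the density of one-inclusion graphs, and Rubinstein et al. (2009) prove the sharp bound that we need. Its use with vertex weights goes back to Haussler (1995). Daskalakis and Golowich (2024) use random walks on these graphs to obtain PAC learners from a yes/no consistency oracle. Theirs is the closest earlier algorithmic use of the graph that we know. For online prediction in a prescribed order, Wu (2026) shows that polynomially many oracle calls cannot match the halving algorithm. Theorem 1.3 shows that offline coding has no comparable loss relative to the Sauer–Shelah bound.

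**Sources of the techniques.** Our moves are generalized toggles (Striker, 2018). Analyzing a growing process through its reversal is familiar from annealed importance sampling (Neal, 2001). The encoder's search follows tree source coding (Jelinek and Anderson, 1971) and "go with the winners" (Aldous and Vazirani, 1994). To our knowledge, Lemma 3.1 and Theorems 1.3 and 1.4 are new.

## 2 Preliminaries

**Notation.** We write $[t]=\{1,\dots,t\}$. Logarithms and the entropy $H$ use base two, and $\ln$ is the natural logarithm. Randomized algorithms may draw uniform integers from a given range. In statements about samples, we assume the usual measurability conditions.

### 2.1 VC dimension and oracles

For $\mathcal C\subseteq\{0,1\}^t$ and $S\subseteq[t]$, let $\mathcal C_S$ be the set of restrictions to $S$. The set $S$ is *shattered* if $\mathcal C_S=\{0,1\}^S$, and the VC dimension is the largest size of a shattered set. A consistency oracle decides membership in $\mathcal C_S$ for any $S$.

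For a list $\mathbf g=(g_1,\dots,g_t)$ from $\mathcal F$, put $Z_{\mathbf g}(x)=(g_1(x),\dots,g_t(x))$. The dual VC dimension $d^*$ is the largest $t$ for which some $Z_{\mathbf g}$ is onto $\{0,1\}^t$. Hence the range of every $Z_{\mathbf g}$ has VC dimension at most $d^*$. We also use $d<2^{d^*+1}$ (Assouad, 1983).

Algorithms for $\mathcal F$ know $d$ and $d^*$, can evaluate $f(x)$, and have two oracles.

- The *pattern oracle* receives $\mathbf g$ and $\sigma$, and says whether $Z_{\mathbf g}(x)=\sigma$ for some $x\in\mathcal X$.
- The *fitting oracle* receives labeled inputs and deterministically returns a consistent member of $\mathcal F$, or reports that none exists.

A call costs one step for each input or task that it mentions. If $\mathcal F$ is an explicit list, fitting is a scan. For halfspaces on rational inputs, both oracles are linear programs. In that case the encoder and decoder of Theorem 1.5 need no oracle and run in time polynomial in the dimension, $1/\varepsilon$, $\log(1/\delta)$, and the bit length of the data.

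### 2.2 One-inclusion graphs

An *$i$-edge* of $V\subseteq\{0,1\}^k$ is a pair of members differing only in coordinate $i$. Let $e(V)$ count the edges in all directions. Fix $r\ge1$ and define
$$p_k=\frac{\Phi_r(k-1)}{\Phi_r(k)}\qquad(k\ge1).$$
Since $\Phi_r(k)=\Phi_r(k-1)+\Phi_{r-1}(k-1)$,
$$\frac12\le p_k<1,\qquad\prod_{k=1}^tp_k=\frac1{\Phi_r(t)}.\tag{1}$$

**Fact 2.1 (Rubinstein et al., 2009).** *If $V\subseteq\{0,1\}^k$ has VC dimension at most $r$, then $e(V)\le k(1-p_k)|V|$.*

The exact constant matters here, so we include a proof by standard monomials (see Anstee et al., 2002, for this method).

**Proof.** Order the sets $A\subseteq[k]$ by size, breaking ties by $\sum_{i\in A}2^i$. Call $A$ *standard* if $x_A=\prod_{i\in A}x_i$, as a real function on $V$, is not a linear combination of earlier monomials. There are exactly $|V|$ standard sets.

If $A\subseteq B$ and $A$ is not standard, multiplying its relation by $x_{B\setminus A}$ shows that $B$ is not standard. If $|A|>r$, some pattern $\tau$ on $A$ is missing from $V$. Then $\prod_{i\in A}(x_i-1+\tau_i)$ vanishes on $V$, so $A$ is not standard.

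Let $e_i$ count the $i$-edges. Standard monomials avoiding $i$ are linearly independent on the projection that forgets $i$, which has $|V|-e_i$ points. So at least $e_i$ standard sets contain $i$, and $e(V)/|V|$ is at most the mean size of a standard set.

In a family closed under subsets, the fraction of $j$-sets present is nonincreasing in $j$. The mean size is therefore at most
$$\frac{\sum_{j\le r}j\binom kj}{\Phi_r(k)}=\frac{k\,\Phi_{r-1}(k-1)}{\Phi_r(k)}=k(1-p_k).\qquad\blacksquare$$

### 2.3 Learning facts

**Fact 2.2 (Blumer et al., 1989, applied to symmetric differences).** *Let $0<\alpha\le1/4$. With probability at least $1-\delta$ over $O((d\log(1/\alpha)+\log(1/\delta))/\alpha)$ samples from $D$, any two members of $\mathcal F$ that agree on the sample disagree with $D$-probability at most $\alpha$.*

**Fact 2.3 (Aden-Ali et al., 2024).** *There is an absolute constant $C_0\ge1$ with the following property. Fix a class of VC dimension at most $r\ge1$, a target in it, a distribution, and a rule that returns a member consistent with a sample. The majority of the rule's outputs on three independent samples of size $m$ has expected error at most $C_0r/m$.*

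## 3 Sampling every pattern

Fix a nonempty $\mathcal C\subseteq\{0,1\}^t$ of VC dimension at most $r$, and an integer $L\ge1$. We construct a random injection from patterns on $k-1$ coordinates to patterns on $k$ coordinates. Every pattern will be likely to lie in its range.

### 3.1 Toggles and instructions

For $i\in S$, the *toggle* at $i$ flips coordinate $i$ of $\sigma\in\mathcal C_S$ if the result belongs to $\mathcal C_S$, and otherwise leaves $\sigma$ unchanged. It is an involution and costs one query. A *lazy move* is the identity with probability $1/2$, and otherwise is the toggle at a uniform coordinate of $S$.

A random *instruction* for $S$ is a triple $I=(w,i,c)$ of independent choices:

- a word $w$ of independent lazy moves, whose length is uniform in $\{0,\dots,L-1\}$;
- a uniform coordinate $i\in S$;
- a uniform bit $c$.

An instruction can be drawn without knowing $\mathcal C$. Its word acts as a permutation of $\mathcal C_S$, and the reversed word computes $w^{-1}$.

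Define $\mathrm{ext}_{i,c}:\mathcal C_{S\setminus\{i\}}\to\mathcal C_S$ by giving coordinate $i$ the label $c$ if that is realizable, and the label $1-c$ otherwise. Put
$$U_I=w^{-1}\circ\mathrm{ext}_{i,c}.$$
This map is injective. We say that $\sigma\in\mathcal C_S$ *survives* $I$ if it lies in the range of $U_I$. Its preimage is then the restriction of $w(\sigma)$ to $S\setminus\{i\}$. By the definition of the extension,
$$\sigma\text{ fails to survive}\iff w(\sigma)\text{ lies on an }i\text{-edge of }\mathcal C_S\text{ and }w(\sigma)_i\ne c.\tag{2}$$
Evaluating $U_I$ takes at most $L$ queries. So does testing survival and finding the preimage.

### 3.2 Survival from an arbitrary pattern

**Lemma 3.1 (Survival).** *Let $|S|=k\ge1$. Every $\sigma\in\mathcal C_S$ survives a random instruction with probability at least*
$$p_k-\sqrt{\frac{k}{2L}}.$$

**Proof.** Let $\mu_s$ be the distribution reached from $\sigma$ after $s$ lazy moves. For a distribution $\mu$ on $\mathcal C_S$, let $A_i\mu$ be obtained by averaging the two masses on each $i$-edge. Then
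$$\mu_{s+1}=\frac1k\sum_{i\in S}A_i\mu_s.$$
Define the imbalance
$$\Delta_s=\frac1k\sum_{\text{edges }\{u,v\}}|\mu_s(u)-\mu_s(v)|=\frac1k\sum_{i\in S}\|\mu_s-A_i\mu_s\|_1 .$$

The distribution $A_i\mu$ is constant on each $i$-edge and gives that edge the same total mass as $\mu$. This gives the equality below, and Pinsker's inequality gives the bound:
$$H(A_i\mu)-H(\mu)=\mathrm{KL}(\mu\,\|\,A_i\mu)\ge\tfrac12\|\mu-A_i\mu\|_1^2 .$$
By concavity of entropy and convexity of the square, $H(\mu_{s+1})-H(\mu_s)\ge\Delta_s^2/2$. All these entropies lie in $[0,k]$. Summing over $s$ and applying Cauchy–Schwarz yields
$$\frac1L\sum_{s=0}^{L-1}\Delta_s\le\sqrt{\frac{2k}{L}}.\tag{3}$$

Condition on the word having length $s$. By (2), the failure probability is
$$\frac1{2k}\sum_{\text{edges }\{u,v\}}\bigl(\mu_s(u)+\mu_s(v)\bigr)=\frac1k\sum_{\text{edges }\{u,v\}}\min\{\mu_s(u),\mu_s(v)\}+\frac{\Delta_s}2 .$$
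Each level set $V_\theta=\{u:\mu_s(u)>\theta\}$ has VC dimension at most $r$. By Fact 2.1, the first term on the right is
$$\frac1k\int_0^\infty e(V_\theta)\,d\theta\le(1-p_k)\int_0^\infty|V_\theta|\,d\theta=1-p_k .$$
Average over $s$ and use (3). $\blacksquare$

The graph may be disconnected or have narrow bottlenecks. The proof needs only that entropy cannot keep increasing for long.

### 3.3 The sampler

> **Algorithm 1: ToggleSample**
>
> 1. Set $S_t=[t]$. For $k=t,\dots,1$, draw an instruction $I_k=(w_k,i_k,c_k)$ for $S_k$ and set $S_{k-1}=S_k\setminus\{i_k\}$.
> 2. Starting from the empty pattern, apply $U_{I_1},\dots,U_{I_t}$ in this order. Return the result.

We call $I_k$ the instruction at *level* $k$.

**Proof of Theorem 1.4.** Take $L=\lceil2t^3/\eta^2\rceil$. The algorithm makes at most $tL$ queries. It returns $h$ exactly when $h$ survives $I_t$, its preimage survives $I_{t-1}$, and so on down to level one.

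Condition on $I_t,\dots,I_{k+1}$ and on survival so far. The set $S_k$ and the current preimage are then fixed, while $I_k$ is fresh. By Lemma 3.1 and $p_k\ge1/2$, the next step succeeds with probability at least
$$p_k-\frac{\eta}{2t}\ge p_k\Bigl(1-\frac\eta t\Bigr).$$
By (1), the product of these bounds is at least $(1-\eta)/\Phi_r(t)$. $\blacksquare$

## 4 A short name for every pattern

Theorem 1.4 suggests naming $h$ by the index of a shared trial that produces it. Finding such a trial by repetition could take about $\Phi_r(t)$ attempts. We instead arrange the trials in a tree. The tree branches each time the survival probability halves, so a small population of candidates can be kept alive to the last level.

### 4.1 The tree construction

Put $B_k=\log(\Phi_r(t)/\Phi_r(k))$ for $0\le k\le t$. Then $B_t=0$, $0<B_{k-1}-B_k\le1$, and $B_1=B_0-1<b\le B_0$. For $0\le j\le b$, let $k_j=\max\{k:B_k\ge j\}$. It follows that
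$$t=k_0>k_1>\dots>k_b=0,\qquad j\le B_{k_j}<j+1.\tag{4}$$
For $0\le j<b$, *stage* $j$ consists of the levels $k_j,\dots,k_{j+1}+1$.

Let $N=2^a$ be the least power of two that is at least $128b^2(2b+\ln(1/\delta))$, and take $L=32t^3$. The seed specifies a $bN$-wise independent function $R$ from bit strings of length less than $a+b$ to uniform bit strings of polynomial length. A random polynomial of degree less than $bN$ over a sufficiently large binary field provides such a function, with polynomial seed length and evaluation time.

For a string $u$ of length $a+j$, we read $R(u)$ as the instructions for stage $j$. Coordinates are specified by their rank in the current set, and different levels use disjoint parts of $R(u)$. We allot enough bits that each instruction is within total variation distance $1/(8t)$ of its ideal distribution. By Lemma 3.1, every pattern survives a fresh level-$k$ instruction with probability at least
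$$p_k-\frac1{8t}-\frac1{8t}\ge p_k\Bigl(1-\frac1{2t}\Bigr).\tag{5}$$

> **Algorithm 2: Pack and Unpack**
>
> $\mathsf{Unpack}(z)$, for $z\in\{0,1\}^{a+b-1}$: apply $R$ to the prefixes of $z$ of lengths $a,\dots,a+b-1$. Run Algorithm 1 with the resulting instructions.
>
> $\mathsf{Pack}(h)$: start with the list of pairs $(u,h)$ for all $u\in\{0,1\}^a$. For $j=0,\dots,b-1$:
>
> 1. For each pair $(u,\sigma)$, replace $\sigma$ by its successive preimages under the instructions $R(u)$. Discard the pair if it fails to survive.
> 2. If $j<b-1$, replace each survivor $(u,\sigma)$ by $(u0,\sigma)$ and $(u1,\sigma)$, and keep only the first $N$ pairs.
>
> Return the string of the first remaining pair, or the zero string if none remains.

### 4.2 The population survives

**Proof of Theorem 1.3.** Both algorithms run in polynomial time, and the choice of $N$ gives the stated bound on $a+b-1$. If a pair remains at the end, its instructions carry $h$ down to the empty pattern, so $\mathsf{Unpack}$ returns $h$.

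Fix $h$. The encoder evaluates $R$ at no more than $bN$ strings. Any particular transcript prescribes at most $bN$ values of $R$, so it has the same probability as under a fully random function. We may therefore treat all values of $R$ as independent.

By (5), each pair survives stage $j$ with probability at least
$$q_j=2^{B_{k_j}-B_{k_{j+1}}}\Bigl(1-\frac1{2t}\Bigr)^{k_j-k_{j+1}}.$$
Given the earlier stages, these events are independent for different pairs. Define
$$m_j=N\,2^{\,j-B_{k_j}}\Bigl(1-\frac1{2t}\Bigr)^{t-k_j}\Bigl(1-\frac1{2b}\Bigr)^j\qquad(0\le j\le b).$$
By (4), each of the three factors after $N$ lies in $[1/2,1]$. Thus
$$m_0=N,\qquad\frac N8\le m_j\le N,\qquad m_{j+1}=2\Bigl(1-\frac1{2b}\Bigr)q_jm_j .$$

Suppose that stage $j$ starts with at least $m_j$ pairs. The expected number of survivors is at least $q_jm_j\ge N/16$. By the Chernoff bound with relative deviation $1/(2b)$, there are at least $m_{j+1}/2$ survivors, except with probability
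$$\exp\Bigl(-\frac1{8b^2}\cdot\frac N{16}\Bigr)\le\delta e^{-2b}.$$
Doubling and truncating to $N$ then leaves at least $m_{j+1}$ pairs for the next stage. At the last stage, $m_b/2>0$ guarantees a survivor.

There are $b$ stages and fewer than $2^{b+1}$ patterns. Since $b\,2^{b+1}\le e^{2b}$, a union bound completes the proof. $\blacksquare$

## 5 Learning efficient universal representations from samples

Theorem 1.3 replaces the table of realized patterns. We must also replace the table of majority labels. We first build short lists of tasks from which other tasks can be predicted efficiently, and then assign one list to each input. Throughout this section, $\alpha=\varepsilon/21$.

### 5.1 Predicting a random task

A *block* consists of a list $\mathbf g$ from $\mathcal F$ and a deterministic predictor $P(x,f)$ that depends on $x$ only through $Z_{\mathbf g}(x)$. Let $m=\lceil2C_0d^*/\alpha\rceil$.

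**Lemma 5.1 (One block).** *From $O(m)$ samples of a distribution $Q$ on $\mathcal F$, one can draw a block with $|\mathbf g|=3m$ such that, for every $x$,*
$$\mathbb E_{\mathrm{block}}\Pr_{f\sim Q}[P(x,f)\ne f(x)]\le\alpha .$$
*A prediction uses $O(m)$ calls to the pattern oracle.*

**Proof.** Draw three index lists uniformly from $[6m]^m$ and a uniform index $J\in[6m]$. Condition on $J$ appearing in none of the lists, an event of probability at least $1/2$. Draw $u_i\sim Q$ independently for $i\ne J$, and let $\mathbf g$ consist of the tasks indexed by the three lists.

To predict $f$, set $u_J=f$ and let $V$ be the class of patterns realized by $(u_1,\dots,u_{6m})$. For each index list, find the lexicographically first member of $V$ that agrees with the labels of $x$ on that list. This takes at most $6m$ queries per list. Output the majority of the three $J$-th coordinates.

When $f\sim Q$, the full list $(u_i)$ is independent of all the indices. Fix that list and $x$. Without the conditioning, Fact 2.3 applied to $V$ and the uniform distribution on $[6m]$ bounds the error by $C_0d^*/m$. Conditioning at most doubles it. $\blacksquare$

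### 5.2 The learner

> **Algorithm 3: EfficientRepresentation**
>
> 1. Draw $n_0\ge d$ samples as in Fact 2.2, with parameters $\alpha$ and $\delta/5$. Let $\pi(f)$ be the fitting oracle's answer on this sample labeled by $f$, and let $\mathcal F_0=\pi(\mathcal F)$.
> 2. Put $\Lambda=\ln(5|\mathcal F_0|/\delta)$, and let $T$ be the least power of two that is at least $\Lambda/\alpha$. Set $M_0(f)=0$ for $f\in\mathcal F_0$.
> 3. For $\tau=1,\dots,T$, draw a block $(\mathbf g_\tau,P_\tau)$ for the distribution $Q_\tau(f)\propto2^{M_{\tau-1}(f)}$ on $\mathcal F_0$. Draw a fresh $x_\tau\sim D$ and set
> $$M_\tau(f)=M_{\tau-1}(f)+\mathbf 1\{P_\tau(x_\tau,f)\ne f(x_\tau)\}.$$
> 4. Let $Z(x)$ be the concatenation of all $Z_{\mathbf g_\tau}(x)$. Draw fresh samples $y_1,\dots,y_T$ and store their patterns $Z(y_j)$.
> 5. Draw a $\kappa$-wise independent uniform hash $\rho:\{0,1\}^{3mT}\to[T]$, where $\kappa=\lceil7\alpha T\rceil$. Draw a seed for Theorem 1.3 with $t=3m$, $r=d^*$, and failure probability $\delta/(5T)$.

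These random choices are now fixed, and they define the representation.

- If $Z(x)$ is a stored pattern, the encoder sends the flag $0$ and the least $j$ with $Z(x)=Z(y_j)$. The decoder outputs the majority of $P_\tau(x,\pi(f))$ over all $\tau$, breaking ties by $0$.
- Otherwise, the encoder sends the flag $1$, the index $\tau=\rho(Z(x))$, and $\mathsf{Pack}(Z_{\mathbf g_\tau}(x))$. The decoder unpacks the pattern and outputs $P_\tau(x,\pi(f))$.

Shorter codes are padded. The pattern oracle serves as the consistency oracle for the range of each $Z_{\mathbf g_\tau}$.

### 5.3 Error and length

Write $\ell_\tau(f)=\Pr_{X\sim D}[P_\tau(X,f)\ne f(X)]$.

**Lemma 5.2 (Every task has small average error).** *Given $\mathcal F_0$, with probability at least $1-2\delta/5$,*
$$\frac1T\sum_{\tau=1}^T\ell_\tau(f)\le6\alpha\qquad\text{for all }f\in\mathcal F_0.\tag{6}$$

**Proof.** By Lemma 5.1, each round multiplies the expectation of $\sum_f2^{M_\tau(f)}$ by at most $1+\alpha$. Markov's inequality shows that, except with probability $\delta/5$, every $f$ satisfies $2^{M_T(f)}\le e^{\Lambda+\alpha T}$.

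Given the past and block $\tau$, the expectation of $2^{M_{\tau-1}(f)-M_\tau(f)}$ is $1-\ell_\tau(f)/2\le e^{-\ell_\tau(f)/2}$. Hence
$$\mathbb E\Bigl[2^{-M_T(f)}\exp\Bigl(\tfrac12\sum_\tau\ell_\tau(f)\Bigr)\Bigr]\le1 .$$
Except with probability $\delta/5$, the quantity in brackets is at most $e^\Lambda$ for every $f\in\mathcal F_0$. The two bounds give $\frac12\sum_\tau\ell_\tau(f)\le2\Lambda+\alpha T\le3\alpha T$. $\blacksquare$

Hashing could make a poor choice on a pattern of large mass, but such a pattern is likely to be stored. The next lemma makes this precise with a missing-mass calculation in the style of McAllester and Ortiz (2003).

**Lemma 5.3 (Hashing the unstored patterns).** *Fix blocks satisfying (6). With probability at least $1-\delta/5$ over $y_1,\dots,y_T$ and $\rho$, every $f\in\mathcal F_0$ satisfies*
$$\Pr_{X\sim D}\bigl[Z(X)\text{ is not stored and }P_{\rho(Z(X))}(X,f)\ne f(X)\bigr]\le8\alpha .$$

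**Proof.** Fix $f$. For a pattern $z$ of mass $\nu_z>0$, let
$$a_z(\tau)=\Pr[Z(X)=z,\ P_\tau(X,f)\ne f(X)]\in[0,\nu_z],$$
and let $\bar a_z$ be its average over $\tau$. By (6), $\sum_z\bar a_z\le6\alpha$. The probability in the lemma equals $Y=\sum_z\xi_z\,a_z(\rho(z))$, where $\xi_z$ indicates that $z$ is not stored.

Define $\widetilde Y$ by the same formula, using a fully random hash and independent indicators with means $e^{-T\nu_z}$. A set of distinct patterns is entirely unstored with probability $(1-\sum\nu_z)^T\le\prod e^{-T\nu_z}$. Each term in the expansion of $Y^\kappa$ is nonnegative and involves at most $\kappa$ hash values. Therefore $\mathbb EY^\kappa\le\mathbb E\widetilde Y^\kappa$.

By convexity, $e^{Ta}-1\le(a/\nu_z)(e^{T\nu_z}-1)$ for $a\in[0,\nu_z]$. Consequently,
$$\mathbb Ee^{T\widetilde Y}\le\prod_z\Bigl(1+\frac{\bar a_z}{\nu_z}\bigl(1-e^{-T\nu_z}\bigr)\Bigr)\le\prod_z(1+T\bar a_z)\le e^{6\alpha T}.$$
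Since $y^\kappa\le(\kappa/(eT))^\kappa e^{Ty}$ for $y\ge0$, Markov's inequality gives
$$\Pr[Y>\kappa/T]\le(T/\kappa)^\kappa\,\mathbb E\widetilde Y^\kappa\le e^{6\alpha T-\kappa}\le e^{-\Lambda}.$$
Finally, $\kappa/T\le7\alpha+1/T\le8\alpha$. Take a union bound over $\mathcal F_0$. $\blacksquare$

**Proof of Theorem 1.5.** With probability at least $1-\delta$, the conclusions of Fact 2.2 and Lemmas 5.2 and 5.3 hold, and packing is lossless for all $T$ blocks.

*Error.* Replacing $f$ by $\pi(f)$ costs at most $\alpha$. A wrong majority requires at least half the blocks to err, so by (6) the stored patterns contribute at most $12\alpha$. The other patterns contribute at most $8\alpha$. The total is at most $21\alpha=\varepsilon$.

*Samples.* We have $|\mathcal F_0|\le\min\{|\mathcal F|,(en_0/d)^d\}$. Using $\ln(1+u)\le u$,
$$\Lambda\le d\ln(en_0/d)+\ln(5/\delta)=O\bigl(d\log(1/\varepsilon)+\log(1/\delta)\bigr).$$
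The learner draws $n_0+2T$ samples, which is the claimed number.

*Length.* Here $b\le d^*\log(3em/d^*)=d^*\log(1/\varepsilon)+O(d^*)$. Since $\log d<d^*+1$,
$$\log T\le\log\frac1\varepsilon+O\Bigl(d^*+\log\log\frac1{\varepsilon\delta}\Bigr).$$
The code has one flag bit, $\log T$ index bits, and a name. The overhead of the name beyond $b$ is absorbed by the same $O(\cdot)$ term.

*Time.* The representation stores the first sample, the blocks, $T$ patterns, and two seeds. Computing $\pi(f)$ takes one fitting call, so encoding and decoding take polynomial time. During training, depth-first search over labelings of the first sample lists $\mathcal F_0$ with $O(n_0|\mathcal F_0|)$ fitting calls. Step 3 makes $T|\mathcal F_0|$ predictions. $\blacksquare$

## 6 Lower bounds

Call $\mathcal U\subseteq\{0,1\}^t$ *$s$-universal* if it shatters every set of $s$ coordinates. By a union bound over random choices, such a family exists with at most $\lceil2^ss\ln(2t)\rceil$ members.

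### 6.1 Small classes can need long names

**Theorem 6.1.** *Let $s\ge6$, $t\ge2s$, and $J=\lfloor\log(t/s)\rfloor$. Consider a decoder whose random seed is independent of the class and which makes at most $2^{s/5}-1$ consistency queries. Suppose that, for every $\mathcal C\subseteq\{0,1\}^t$ with*
$$|\mathcal C|\le1+J\lceil2^ss\ln(2t)\rceil$$
*and every $h\in\mathcal C$, with probability at least $1/2$ some $\ell$-bit name decodes to $h$. Then $\ell\ge sJ/5-2$.*

For $t\le2^{2^s}$, these classes have $2^{O(s)}$ members and hence VC dimension $O(s)$. An unrestricted decoder needs only $O(s)$ bits for them. Theorem 1.3 uses $O(s\log(t/s))$ bits, the same order as this lower bound.

**Proof.** Choose $h$ uniformly from $\{0,1\}^t$. Let $A_0=[t]$, and form $A_{j+1}$ by keeping each element of $A_j$ independently with probability $1/2$. Fix an $s$-universal family $\mathcal U$ of the size above. Let $\mathcal C^j$ consist of the vectors that agree with a member of $\mathcal U$ on $A_j$ and with $h$ elsewhere. Put
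$$\mathcal C^{\le j}=\mathcal C^0\cup\dots\cup\mathcal C^j,\qquad\mathcal C=\{h\}\cup\mathcal C^{\le J-1}.$$

Say that a query *passes layer $j$* if it labels more than $s$ coordinates of $A_j$ and agrees with $h$ outside $A_{j+1}$. A query that does not pass layer $j$ gets the same answer from $\mathcal C$ and $\mathcal C^{\le j}$. To see this, suppose it is consistent with $h$ or with a later layer. Then it agrees with $h$ outside $A_{j+1}$, so it labels at most $s$ coordinates of $A_j$. By universality it is consistent with $\mathcal C^j$.

Fix a seed and a name, and count the output as a final query. Let $E_j$ be the event that some query passes layer $j$ when the decoder runs with the oracle for $\mathcal C^{\le j}$. Condition on $A_0,\dots,A_j$ and on $h$ outside $A_j$. This determines the queries of that run, as well as $E_0,\dots,E_{j-1}$.

Each coordinate of $A_j$ labeled by a query is, independently with probability $1/4$, both outside $A_{j+1}$ and labeled differently from $h$. The conditional probability of $E_j$ is therefore at most $2^{s/5}(3/4)^s\le2^{-s/5}$. Thus
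$$\Pr[E_0\cap\dots\cap E_{J-1}]\le2^{-sJ/5}.$$

If $|A_{J-1}|>s$ and the true run outputs $h$, then for each $j$ it contains a query passing layer $j$. Up to the first such query, it coincides with the run on $\mathcal C^{\le j}$. So every $E_j$ occurs.

Finally, $\mathbb E|A_{J-1}|\ge2s$, so $\Pr[|A_{J-1}|\le s]\le e^{-s/4}\le1/4$. A union bound over names gives $1/2\le1/4+2^{\ell-sJ/5}$. $\blacksquare$

### 6.2 The pattern oracle is needed

The next statement adapts Levin's observation that pseudorandom strings cannot be compressed efficiently (see Goldberg and Sipser, 1991).

**Proposition 6.2.** *Let $G:\{0,1\}^s\to\{0,1\}^W$, with $s<W\le\mathrm{poly}(s)$, be a pseudorandom generator secure against polynomial-size circuits. Let $\mathcal X$ be its range, $D$ its output distribution, and $\mathcal F$ the coordinate functions. Then $d^*\le s$ and fitting takes polynomial time. For large $s$, every polynomial-size encoder and decoder with error $1/8$ need more than $W/6$ bits.*

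**Proof.** The bound on $d^*$ follows from $|\mathcal X|\le2^s$. Encode a string and decode all its coordinates. Under $D$, Markov's inequality puts the result within Hamming distance $W/4$ of the input with probability at least $1/2$. A ball of that radius has at most $2^{0.82W}$ points. With $W/6$ bits, the same event has probability at most $2^{W/6-0.18W}=o(1)$ for a uniform string. This distinguishes $G$ from uniform. $\blacksquare$

### 6.3 Training on implicit classes

**Proposition 6.3.** *For every large $s$ and every $\ell$, there is a random class with $d,d^*=O(s)$ on a finite domain, with $D$ uniform, for which the following holds. If a learner and its $\ell$-bit encoder together take at most $q=2^{s/2}/10$ steps in the oracle model, then with probability at least $0.8$ every decoder has error greater than $1/4$.*

**Proof.** Take the domain $[K]$, with $K$ sufficiently large in terms of $s$ and $\ell$. Choose a uniformly random map $u:[K]\to[2^s]$ and fix an $s$-universal family $\mathcal U$ on $[2^s]$ of size $O(2^ss^2)$. The *visible* tasks are $c\circ u$ for $c\in\mathcal U$, and each is named by $c$. Add a uniformly random task $f^*$ with a secret uniform $s$-bit name. The fitting oracle returns the first consistent visible task whenever there is one. We have $d\le\log|\mathcal F|=O(s)$. Also $d^*\le s+1$, because $(u(x),f^*(x))$ determines all labels of $x$.

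Compare this with an ideal experiment that has no $f^*$ and whose pattern oracle treats $u$ as onto. Run the learner, and then the encoder on a uniform input. The two experiments agree unless one of the following happens in the ideal run.

- The map $u$ is not onto. This has probability $o(1)$ as $K\to\infty$.
- Two inputs mentioned in queries have the same value of $u$. Revealing these values one at a time bounds the probability by $q^2/2^{s+1}=0.005$.
- The secret name is guessed, or $f^*$ fits a query with more than $s$ distinct inputs. This has probability at most $2q\,2^{-s}$.

Indeed, in the absence of a collision, every noncontradictory fitting query on at most $s$ distinct inputs is satisfied by a visible task. The total probability is at most $0.01$. By Markov's inequality, with probability at least $0.9$ the real and ideal codes agree on at least $90\%$ of the inputs.

The ideal partition is independent of $f^*$ and has at most $2^\ell$ cells. The expected advantage over $1/2$ of the best predictor of $f^*$ from this partition is at most
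$$\frac1{2K}\sum_{\text{cells }A}\sqrt{|A|}\le\frac12\sqrt{2^\ell/K}.$$
For large $K$, its error exceeds $0.4$ with probability at least $0.9$. On both events, every decoder of the real code has error greater than $0.3$ on $f^*$. $\blacksquare$

## 7 Discussion

A consistency oracle is enough to realize the Sauer–Shelah bound as an efficient code, although it is not enough to match the true size of the class. For universal representations, this allows nearly optimal length, a PAC-size sample, and polynomial-time encoding and decoding together. Training is polynomial for explicitly listed classes, and it is necessarily exponential in $d$ for general oracle classes.

Several questions remain. The first is whether the shared seed in Theorem 1.3 can be replaced by a deterministic construction. The second concerns speed: our decoder makes $O(t^4)$ queries, and at constant confidence our encoder makes $O(b^3t^4)$, so the construction is not yet practical. The third is whether an efficient representation can avoid the extra $\log(1/\varepsilon)$ bits that Theorem 1.5 spends on the block index.
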